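# Offline Non-Adversarial Imitation Learning and its Exponential Worst-Case Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for imitation learning minimize the reverse Kullback-Leibler divergence between the state-action distributions of an agent and an expert. Non-adversarial imitation learning (NAIL) and its offline actor-critic instance (O-NAIL) were proposed to do so without small policy updates, but their analysis is asymptotic. We show that the guarantee for O-NAIL cannot be improved to a polynomial one. For every discount factor of at least 0.99 and every constant step size, we construct a Markov decision process with $\tilde O(n^3)$ states on which O-NAIL stays at constant total variation distance from the expert for $2^n$ iterations. The density ratio, the critic and the actor update are exact, and the expert can be matched perfectly. The result includes every step size for which the surrogate objective is a valid bound. For these step sizes NAIL, which fully solves each reinforcement learning subproblem, converges at a dimension-free linear rate. As the O-NAIL update is a natural policy gradient step, the dimension-free theory of natural policy gradients does not extend to distribution matching. The proof makes the exact iterates run a binary counter.

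## 1 Introduction

Imitation learning aims to find a policy that reproduces demonstrated behavior. It is commonly formalized as matching the expert's distribution over states and actions (Ho and Ermon, 2016), often in the reverse Kullback-Leibler (KL) divergence (Fu et al., 2018; Ghasemipour et al., 2019; Kostrikov et al., 2020). The resulting algorithms alternate between estimating a density ratio and improving the policy for a reward computed from that ratio. The reward changes with the policy, so the policy is usually updated cautiously.

Arenz and Neumann (2020) proposed to remove this restriction by optimizing a surrogate objective that penalizes the divergence from the previous policy. Their framework, NAIL, accepts any improvement of the surrogate. One may maximize it completely, as in an idealized version of adversarial inverse reinforcement learning. One may also evaluate the current policy and then optimize the actor against this critic, as their offline method O-NAIL does. Their analysis does not distinguish between these choices.

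In this work, we show that the two choices are exponentially far apart. With a correctly weighted penalty, both decrease the divergence monotonically and converge to the expert. Complete maximization does so at a rate that is independent of the number of states $|\mathcal S|$. The actor-critic update can need $2^{\tilde\Omega(|\mathcal S|^{1/3})}$ iterations before its distribution overlaps the expert's by more than one percent.

This also concerns policy optimization in general, because O-NAIL performs natural policy gradient (NPG) steps. For a fixed reward, NPG reaches constant accuracy in a number of iterations that does not depend on $|\mathcal S|$ or on the initial state distribution (Agarwal et al., 2021; Cen et al., 2022). To the best of our knowledge, no superpolynomial lower bound has been published for exact tabular NPG on a convex function of the state-action distribution.

Our contributions are

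- proving an exponential lower bound for O-NAIL at a fixed discount factor, for every constant step size,
- extending it to a single instance that is hard for a whole interval of step sizes, and to initialization by behavioral cloning when the target need not be attainable, and
- showing how to embed Boolean computation with memory in the exact iterates of a distribution-matching method.

Section 2 defines the updates and discusses earlier work and upper bounds. Section 3 states the lower bound, Section 4 presents the construction, and Section 5 discusses its scope. Longer proofs are in the appendices.

## 2 Preliminaries

We first fix the notation and the two updates, and then relate them to natural policy gradients.

### 2.1 Problem Formulation

We consider a finite Markov decision process (MDP) with transition kernel $P$, initial distribution $\nu$, discount factor $\gamma$ and horizon $H=1/(1-\gamma)$. Every state is reachable and has at most $|\mathcal A|$ actions. We write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. A policy $\pi$ induces the distribution

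$$p^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$$

with state marginal $p^\pi(s)$. Unless stated otherwise, the target is $q=p^{\pi^E}$ for a strictly positive expert policy $\pi^E$ in the same MDP. The objective and the policy divergence are

$$F(\pi)=\mathrm{KL}(p^\pi\|q),\qquad D(\pi,\tilde\pi)=\mathrm E_{s\sim p^\pi}\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\tilde\pi(\cdot|s)\big).$$

For iterates $\pi_k$ we abbreviate $p_k=p^{\pi_k}$ and $F_k=F(\pi_k)$.

### 2.2 Non-Adversarial Imitation Learning

For a penalty weight $\beta>0$, the surrogate objective at iteration $k$ is

$$J_k(\pi)=\mathrm E_{p^\pi}\Big[\log\frac{q}{p_k}\Big]-\beta D(\pi,\pi_k)=-F(\pi)+\mathrm{KL}(p^\pi\|p_k)-\beta D(\pi,\pi_k).\tag{1}$$

By *NAIL* we mean the update $\pi_{k+1}=\arg\max_\pi J_k(\pi)$. By *O-NAIL* we mean

$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(Q_k(s,a)/\beta\big),\tag{2}$$

where $Q_k$ is the Q-function of $\pi_k$ for the reward $\log(q/p_k)$. For $\beta=1$, this is the exact minimizer of the actor loss of Arenz and Neumann (2020).

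The weight matters, since

$$D(\pi,\tilde\pi)\le\mathrm{KL}(p^\pi\|p^{\tilde\pi})\le H\,D(\pi,\tilde\pi).\tag{3}$$

The first inequality is the chain rule. For the second, stop an episode with probability $1-\gamma$ after each step. The two episode distributions have divergence $HD(\pi,\tilde\pi)$, and their last state-action pairs have laws $p^\pi$ and $p^{\tilde\pi}$, so data processing applies.

Hence $J_k\le-F$ whenever $\beta\ge H$. The original derivation equates the divergence between episodes with $D$ and thereby drops the factor $H$. The following example shows that its convergence theorems need a larger weight than $\beta=1$.

**Proposition 1.** *There is an MDP with three states on which, for every $\beta\le H/2$, NAIL and O-NAIL started from the uniform policy do not converge and satisfy $\mathrm{TV}(p_k,q)\ge0.15$ for all $k$.*

*Proof.* The initial state has two actions that lead to two different absorbing states, and $\pi^E=(3/4,1/4)$. Both updates reduce to $\pi_{k+1}\propto\pi_k(\pi^E/\pi_k)^{H/\beta}$. The error of the log-odds starts at $-\log 3$ and is multiplied by $1-H/\beta\le-1$ in every iteration. Thus the probability of the first action is alternately at most $1/2$ and at least $9/10$. ∎

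We therefore study all weights $\beta$, with particular interest in the valid range $\beta\ge H$.

### 2.3 Interlude: Natural Policy Gradients

Equation 2 is the softmax NPG update (Kakade, 2001) for $F$, with step size proportional to $1/\beta$. For a fixed reward, NPG has a dimension-free rate at every step size (Agarwal et al., 2021). It converges linearly when the objective includes the entropy of the policy (Cen et al., 2022), and related results cover other state-wise regularizers (Zhan et al., 2023). The objective $-F$ differs from entropy-regularized reinforcement learning only by the entropy of the state marginal.

Objectives of this kind are known as general utilities, for which Zhang et al. (2020) and Barakat et al. (2024) studied global convergence of policy gradients. Müller and Montúfar (2022) showed that NPG in continuous time is a gradient flow in the geometry of the conditional entropy. NAIL is mirror descent in this geometry (cf. Moreno et al., 2024), and O-NAIL is a different discretization of the same flow.

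The closest lower bound is due to Li et al. (2021). They showed that the ordinary softmax policy gradient can need $|\mathcal S|^{2^{\Omega(H)}}$ iterations, and they contrasted this with the efficiency of NPG. Their bound is polynomial in $|\mathcal S|$ at a fixed discount factor. The lower bounds of Johnson et al. (2023) and Barua and Khodadadian (2026) apply to NPG with a fixed reward and match polynomial upper bounds. Binary counters were used against strategy iteration and policy iteration by Friedmann (2009) and Fearnley (2010), and we borrow this plan from them. Their mechanism cannot work at a fixed discount factor, where policy iteration is strongly polynomial (Ye, 2011).

For comparison with our result, we record the upper bounds that standard arguments give.

**Proposition 2.** *Let $\beta\ge H$, let $\pi_0$ be uniform, and let $K\ge1$.*

*(a) NAIL satisfies $F_K\le\beta(1-1/\beta)^K\log|\mathcal A|$.*

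*(b) For O-NAIL, $F_k$ is non-increasing. If $\nu>0$, then*

$$F_K\le\frac{\beta\log|\mathcal A|}{K}+\min\Big\{\frac{CF_0}{K},\ \frac{H^2\chi^2}{2\beta}\Big\},$$

*where $C=H\max_s q(s)/\nu(s)$ and $\chi=\log\frac{H|\mathcal A|}{\min\nu\,\cdot\,\min q}$.*

*Proof.* See Appendix A. Part (a) is the relative smoothness argument of Lu et al. (2018). Part (b) follows Agarwal et al. (2021) and Even-Dar et al. (2009). ∎

Part (b) gives a polynomial guarantee in two situations. Either the mismatch coefficient $C$ is moderate, or the step size is very small compared with the numerical parameters of the instance. We now show that there is no such guarantee in general.

## 3 An Exponential Lower Bound

**Theorem 1.** *Let $\gamma\ge0.99$, $\beta\ge50$ and $n\ge2$. There are an MDP with $\nu>0$ and an expert policy with the following properties.*

1. *There are $O\big(Hn^3\beta^3\log^5(n\beta H)\big)$ states and $O(\log n)$ actions per state.*
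2. *Every nonzero entry of $\nu$, $P$ and $\pi^E$ is at least $\exp\big(-(n\beta H)^{O(1)}\big)$.*
3. *O-NAIL with weight $\beta$, started from the uniform policy, satisfies*
$$\mathrm{TV}(p_k,q)\ge0.99\qquad\text{for all }1\le k\le2^n.$$
*The same bound holds for every mixture of these $p_k$.*

*Proof.* We construct the instance in Section 4. Lemma 3 shows that a designated state $x_n$ remains closed, in the sense defined there, throughout these iterations. Lemma 1(d) then gives properties 2 and 3. The states are counted in Section 4.3. ∎

Since $H/2\ge50$, Proposition 1 and Theorem 1 together cover every $\beta>0$. Now fix $\gamma$ and $\beta\ge H$. On the same instances, NAIL reaches $F_k\le\varepsilon$ after $O(\beta\log(\beta\log|\mathcal A|/\varepsilon))$ iterations. Moreover, $\log C$ and $F_0$ are polynomial in $n$ on any instance with $\nu>0$ and properties 1 and 2. By Proposition 2(b), the worst-case number of O-NAIL iterations to constant accuracy on such instances is therefore $\exp(n^{\Theta(1)})$.

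The instance of Theorem 1 depends on $\beta$, but tuning the weight within a given range does not help.

**Corollary 1.** *Let $\gamma\ge0.99$, $\bar\beta\ge50$ and $n\ge2$. There is a single instance, whose size and logarithmic inverse probabilities are $(n\bar\beta H)^{O(1)}$, such that for every $\beta\in(0,\bar\beta]$, O-NAIL started from the uniform policy satisfies $\mathrm{TV}(p_k,q)\ge(n\bar\beta H)^{-O(1)}$ for $1\le k\le2^n$.*

*Proof.* See Appendix E. ∎

Arenz and Neumann (2020) initialize by behavioral cloning. With exact distributions, this already solves the problem if the target is attainable. Their formulation also allows targets that are not attainable, and then the lower bound persists.

**Corollary 2.** *On the MDP of Theorem 1 there is a positive target $q'$ such that $q$ minimizes $\mathrm{KL}(p^\pi\|q')$ over the attainable distributions, and O-NAIL for $q'$, started from the policy $q'(a|s)$, satisfies $\mathrm{TV}(p_k,q)\ge0.99$ for $0\le k\le2^n$.*

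*Proof.* See Appendix E. ∎

## 4 A Binary Counter

The reward $\log(q/p_k)$ pays a large bonus at states that the current policy rarely visits. We use this in two ways.

First, a decision can switch the bonus of an absorbing state, which we call a *wire*, by sending probability mass to it. A decision at a much rarer state can read this bonus without changing it. This lets us evaluate Boolean programs, with information passing from frequent states to rare ones.

Second, a bonus that alternates between iterations makes the actor choose an action just after it has stopped being good. This is the familiar example against follow-the-leader (see Shalev-Shwartz, 2012). The critic evaluates the current policy, so it assigns a low value to such a *trap* state, and the preceding decision, a *bit*, turns away from it. When the alternation stops, the bit turns back. In this way rare states can control frequent ones. NAIL is immune because it re-optimizes the trap state before judging the bit.

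In the counter, each bit that opens starts a clock. The clock closes all lower bits and keeps the closed higher bits closed.

### 4.1 Parameters

Let

$$\alpha=1/\beta,\quad\kappa=\gamma H,\quad\rho=1-\alpha(1+\gamma),\quad M=\lceil\log_2(2n+1)\rceil,\quad w=(5\beta+2)/\kappa.$$

Let $t_0$ be the least even integer with $t_0\ge\beta\log(40\kappa\beta2^M)$. One increment of the counter will take $\tau=(2M+4)t_0\ge100$ iterations. For $0\le m\le M$ and $1\le i\le n$, define

$$A_m=2^m\beta\tau,\qquad B_m=\frac{\kappa A_m}{2},\qquad b_m=\frac{\alpha B_m}{2-\alpha},\qquad G_m=\frac{\alpha\gamma B_m}{1-\rho^2},$$

$$\lambda_i=2(n-i)A_0,\qquad L=\lceil6B_M\rceil.$$

We have $\kappa\ge99$, $\rho\ge0.96$ and $G_m=\gamma B_m/((1+\gamma)(1+\rho))$. It follows that

$$\tau w\le A_0,\qquad b_0\ge24\tau,\qquad 11A_m\le\rho G_m\le G_m\le B_m,\qquad 8B_M(1-\alpha)^{t_0}\le\tau/10.\tag{4}$$

Finally, let $t_1$ be the least positive even integer with $\rho^{t_1-1}G_M\le A_0$, and put $R=\frac{1+\rho}{2}\rho^{t_1-1}G_M$. By (4), $4\le t_1\le t_0$. Minimality gives $\rho^{t_1-1}G_M\ge\rho^2A_0$, and hence

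$$A_0/2\le R\le A_0,\qquad \rho^{t_1-1}G_M-R=R-\rho^{t_1}G_M\ge\tau/2.\tag{5}$$

### 4.2 States and Rewards

We assign a *level* to every state and an auxiliary reward $r$ to every action. Rewards are zero unless specified. Let $\Lambda$ be a large scale, to be fixed in Lemma 1, and let $\epsilon=1/\Lambda$. The initial distribution is $\nu(s)=\epsilon\,e^{-\Lambda\,\mathrm{lev}(s)}$, except that the state $x_n$ below receives all the remaining mass.

The absorbing states, each with one action, are two states $\bot,\top$ of level zero and the following wires. Besides its level, each wire has an *on-level* $\ell$.

| Wire | Range | On-level $\ell$ | Level |
|---|---|---|---|
| $u_{i,t}$ | $1\le t\le\tau$ | $\lambda_i+(t-1)w$ | $\lambda_i+tw$ |
| $z_{i,m}$ | $0\le m\le M$; only $m=M$ if $i=n$ | $\lambda_i+A_m-2A_0$ | $\lambda_i+2A_m-2A_0$ |

All these numbers lie in $[0,L]$. For every $i$ there are the following decision states.

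| State | Level | Action | Successor | Reward |
|---|---|---|---|---|
| bit $x_i$ | $\lambda_i$ | close | $\bot$ | $0$ |
| | | open | $y_i$ | $(1+\gamma)R-\gamma\lambda_i$ |
| trap $y_i$ | $L$ | safe | $\top$ | $0$ |
| | | $m$ | $z_{i,m}$ | $-B_m-\kappa\,\ell(z_{i,m})$ |
| timer $e_{i,t}$ | $L$ | close | $u_{i,t}$ | $0$ |
| | | open | $\bot$ | $5\beta+\kappa\,\ell(u_{i,t})$ |

Each pair $(s,a)$ in this table reaches its listed successor with probability $1-\epsilon$. Otherwise it reaches its own *starter* state $o_{s,a}$, which has level zero. A starter has two actions, both leading to $\bot$, with rewards $0$ and $-2h(s,a)/(\gamma\epsilon)$. The numbers $h(s,a)\ge0$ only serve to initialize the counter.

### 4.3 Programs

Bits and timers are called *gates*. Every wire has a *program*, which is a rooted acyclic graph with two leaves, *on* and *off*. Each inner node tests a gate and has one outgoing edge for the outcome open and one for the outcome closed.

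The program of $u_{i,t}$ first tests $x_i$ and outputs off if it is closed. Otherwise it outputs on if $t=1$ or $e_{i,t-1}$ is open, and off if not.

The programs of the wires $z_{i,m}$ implement a schedule. Write time as $k=(N-1)\tau+t$, with phase $N\ge1$ and $0\le t<\tau$. Number the binary digits of $N$ from 1, and let $j(N)$ be the position of the lowest nonzero digit. The *schedule* requires $z_{i,m}$ to be off if all of the following hold, and on otherwise:

- (S1) $t$ is even;
- (S2) digit $i$ of $N$ is zero;
- (S3) $i<j(N)$ or $m=M$;
- (S4) $i\ne j(N+1)$ or $t<\tau-t_1$.

The program of $z_{i,m}$ recovers these quantities from the gates in three steps.

1. It scans $j=n,n-1,\dots$, down to $i+1$ if $m<M$ and down to $1$ if $m=M$. It tests $x_j$ and, if $x_j$ is open, $e_{j,\tau}$. It stops at the first $j$ with $x_j$ open and $e_{j,\tau}$ closed. If there is none, it outputs on.
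2. It tests $e_{j,1},\dots,e_{j,\tau-1}$ until it finds a closed timer, and takes $t$ to be the number of open timers that it found.
3. It evaluates (S1)–(S4) with $j(N)=j$, using that $j(N+1)=1$ if $j>1$. For $i\le j$, no further test is needed. For $i>j$, which only occurs if $m=M$, it reads digit $i$ from $x_i$, where open means one. If also $j=1$, it reads $x_2,\dots,x_{i-1}$ to decide whether $i=j(N+1)$.

Each program has $O(n\tau)$ nodes.

We embed the program of a wire $z$ in the MDP as follows. The leaf on is $z$, and the leaf off is $\bot$. Every inner node is a new state with one action. Every edge is a chain of $L$ new *copies* of the tested gate, and a node moves to the first copy of each of its two chains with probability $1/2$.

A copy has the actions and rewards of its gate. With probability $1-\epsilon$ it also has the same transitions. With probability $\epsilon$ it advances along the chain if its action agrees with the outcome of the edge, and moves to $\bot$ if not. The last copy advances to the endpoint of the edge. The root has level $\ell(z)$, and all other new states have level $L$.

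The total number of states is $O(n^2M\tau L)=O(Hn^3M\beta\tau^2)$, which gives property 1 of Theorem 1. It does not depend on $\Lambda$.

### 4.4 The Expert and the Reduced Dynamics

Let $q$ maximize $\sum_{s,a}p(s,a)\big(\Lambda r(s,a)-\log p(s,a)\big)$ over the polytope of attainable distributions, and let $\pi^E(a|s)=q(a|s)$. The polytope contains a positive point and the entropy has infinite slope at zero, so $q>0$. The Lagrange conditions for the flow constraints give

$$\log q(s,a)=\Lambda r(s,a)+\gamma P\Phi(s,a)-\Phi(s)$$

for some function $\Phi$. The last two terms are a reward shaping (Ng et al., 1999). They change $Q_k(s,a)$ only by $-\Phi(s)$, which cancels in (2).

From here on we shift the index, so that the uniform policy is $\pi_{-1}$. Let $a_0$ denote the action close at gates and copies, the action safe at traps, and the zero-reward action at starters. Let $V_k$ be the value function of $\pi_k$ for the reward $r-\Lambda^{-1}\log p_k$. We define *logits* and *inputs* by

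$$\theta_k(s,a)=\frac1\Lambda\log\frac{\pi_k(a|s)}{\pi_k(a_0|s)},\qquad I_k(s,a)=(r+\gamma PV_k)(s,a)-(r+\gamma PV_k)(s,a_0).$$

The update (2) is then exactly

$$\theta_{k+1}=(1-\alpha)\theta_k+\alpha I_k.\tag{6}$$

The *gap* of an action is $\max_{a'}\theta_k(s,a')-\theta_k(s,a)$. For a gate we omit the argument "open", and we write $g_{i,k}=\max\{-\theta_k(x_i),0\}$.

A gate is *open* if its logit is at least $1$, and *closed* if it is at most $-1$. A wire is *on* (or *off*) if its program, run on the current gates, meets only open or closed gates and ends in that leaf. A gate or a wire may be in neither condition.

Let $\delta=1/100$. The symbols $\approx$ and $\lesssim$ denote equality and inequality up to an additive error $\delta$.

**Lemma 1.** *There are $\Lambda=(n\beta H)^{O(1)}$ and numbers $h(s,a)$ such that*

$$\theta_0(x_1)\approx R,\qquad\theta_0(x_i)\approx R-G_M\ \ (i>1),\qquad\theta_0(e_{i,t})\approx-2,\qquad\theta_0(y_i,m)\approx-b_m,\tag{7}$$

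*and the following hold for all $k\ge0$.*

*(a) We have $-2\lesssim I_k(e_{i,t})\lesssim5\beta$. This input is $\approx5\beta$ if $u_{i,t}$ is on, and $\approx-2$ if it is off.*

*(b) We have $-5B_M\lesssim I_k(y_i,m)\lesssim B_m$, and $I_k(y_i,m)\lesssim-B_m$ if $z_{i,m}$ is on. If $g_{i,k}\ge2A_m-2A_0$, this input is $\approx-B_m$ if $z_{i,m}$ is on, and $\approx B_m$ if it is off.*

*(c) We have $-5B_M\le\theta_k(x_i)\le7B_M$ and*
$$I_k(x_i)\approx(1+\gamma)R+\gamma g_{i,k}+\gamma v_{i,k},$$
*where $v_{i,k}$ is a convex combination of the inputs of those actions at $y_i$ whose gap is less than one.*

*(d) Property 2 of Theorem 1 holds. There is a fixed set $E$ of state-action pairs with $q(E)\le0.005$, such that $p_k(E)\ge0.995$ whenever $x_n$ is closed.*

*Proof.* See Appendix B. By Laplace's principle, $-\Lambda^{-1}\log p_k(s)$ is close to the cost of a cheapest path to $s$. The errors are uniform in $k$, so a polynomial $\Lambda$ suffices for exponentially many iterations. ∎

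### 4.5 Counting

A wire *alternates* if it is off at even times and on at odd times. The response to an alternating wire is described by the sequences

$$(\bar\theta^m_k,\ \bar v^m_k,\ \bar\xi^m_k)=\begin{cases}(-b_m,\ 0,\ R-G_m)&k\text{ even},\\ (b_m,\ -B_m,\ R-\rho G_m)&k\text{ odd}.\end{cases}$$

Bit $i$ is *held* at time $k$ if $|\theta_k(x_i)-\bar\xi^M_k|\le\tau/5$ and $|\theta_k(y_i,M)-\bar\theta^M_k|\le\tau/5$. By (4) and (5), $\bar\xi^m_k\le-10A_m$, so a held bit is closed.

**Lemma 2.** *Fix $i$ and an even time $k_0$. Suppose that the wires $z_{i,m}$ are on at all odd times before the time under consideration. Each of the following holds for as long as its condition on the wires is maintained from $k_0$ on.*

*(Hold) If bit $i$ is held at $k_0$ and $z_{i,M}$ alternates, the bit stays held.*

*(Reset) If $i<n$ and all $z_{i,m}$ alternate, the bit is held from time $k_0+(2M+2)t_0$ on.*

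*(Release) If bit $i$ is held at $k_0$ and all $z_{i,m}$ are on, the bit is closed at times $k_0,\dots,k_0+t_1-1$ and open from time $k_0+t_1$ on.*

*(Rest) If bit $i$ is open at $k_0$ and all $z_{i,m}$ are on, the bit stays open.*

*Proof.* See Appendix C. A reset works in stages. The trap action $m$ makes $y_i$ so rare that it no longer disturbs the wire of the stronger action $m+1$. ∎

**Lemma 3.** *The wires $z_{i,m}$ follow the schedule during the phases $N=1,\dots,2^{n-1}-1$, and $x_n$ is closed throughout. In particular, $x_n$ is closed for $0\le k\le2^n$.*

*Proof.* See Appendix D. ∎

## 5 Discussion

Non-adversarial imitation learning treats all improvements of its surrogate alike. With a valid weight, two natural ways of improving it both converge monotonically, yet one has a dimension-free rate and the other can take exponential time. Optimizing the actor more thoroughly does not help, since our actor update is already exact. The difference lies in the critic, which in O-NAIL evaluates a policy that was tuned to earlier rewards.

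By Section 4.4, the same instance is a reinforcement learning problem with reward $r$ that is regularized by the entropy of the state-action distribution. Thus, adding the entropy of the state marginal to entropy-regularized reinforcement learning changes the worst case of NPG from polynomial to exponential. This happens although the resulting objective is strongly concave in $p^\pi$.

### 5.1 Limitations and Future Work

Our result concerns constant weights and exact updates. It does not cover line searches, time-varying weights, or several rounds of policy evaluation per density ratio. Proposition 2(b) shows that a sufficiently large instance-dependent weight restores polynomial time, and the smallest such weight remains open.

The instances use exponentially small probabilities. For $\beta\ge H$, the same proposition shows that this is unavoidable. We make no claim about typical tasks, where such density ratios could not be estimated from samples. Finally, we did not optimize the threshold $0.99$ or the exponent $1/3$.

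## A Proof for Proposition 2

Write $D_k=D(\pi^E,\pi_k)$, so that $D_0\le\log|\mathcal A|$.

(a) The soft Bellman equation for the maximizer of $J_k$ reads

$$\log(q/p_k)+\beta\log\pi_k=\beta\log\pi_{k+1}+W-\gamma PW$$

for a function $W$ of the state. The expectation of $W-\gamma PW$ under $p^\pi$ does not depend on $\pi$. Hence $J_k(\pi_{k+1})=J_k(\pi^E)+\beta D_{k+1}$. By (1) and (3), $J_k(\pi_{k+1})\le-F_{k+1}$ and $J_k(\pi^E)\ge(1-\beta)D_k$. Therefore $F_{k+1}+\beta D_{k+1}\le(\beta-1)D_k$, and the claim follows by induction.

(b) Let $\Delta_k(s)=\mathrm{KL}(\pi_k(\cdot|s)\|\pi_{k+1}(\cdot|s))$. By (2), the advantage function of $\pi_k$ is $\beta(\log(\pi_{k+1}/\pi_k)+\Delta_k)$. The performance difference identity (Kakade and Langford, 2002) gives, for every $\pi$,

$$\mathrm E_{p^\pi}[\log(q/p_k)]+F_k=\beta\,\mathrm E_{p^\pi}[\log(\pi_{k+1}/\pi_k)+\Delta_k].$$

Take $\pi=\pi_{k+1}$, and use (3) and $p_{k+1}(s)\ge\nu(s)/H$. This gives

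$$F_k-F_{k+1}\ge\beta\,\mathrm E_{p_{k+1}}\Delta_k\ge\beta\,\mathrm E_q\Delta_k/C.$$

Taking $\pi=\pi^E$ gives $F_k\le\beta(D_k-D_{k+1})+\beta\,\mathrm E_q\Delta_k$. Summing and using monotonicity, we obtain

$$KF_K\le\beta D_0+\beta\sum_{k<K}\mathrm E_q\Delta_k\le\beta D_0+CF_0.$$

For the other bound, the expected one-step reward of $\pi_k$ varies by at most $\chi$ across states, so its value function varies by at most $H\chi$. Hence $Q_k+\log\pi_k$ varies by at most $\chi+\gamma H\chi=H\chi$ across the actions of a state. Up to normalization, $\log\pi_{k+1}$ is a convex combination of $\log\pi_k$ and $Q_k+\log\pi_k$. By induction, $\log\pi_k$ varies by at most $H\chi$, and so $Q_k$ varies by at most $2H\chi$. Hoeffding's lemma gives $\Delta_k\le H^2\chi^2/(2\beta^2)$, which we insert in the sum above. ∎

## B Proof for Lemma 1

Call a quantity *bounded* if its absolute value is at most a fixed polynomial in $n,\beta,H$, uniformly in $k$ and $\Lambda$. Call it *negligible* if it is at most a bounded multiple of $(\log\Lambda)/\Lambda$. The number of states, the levels and the rewards outside the starters are bounded.

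In this appendix, $\approx$, $\lesssim$ and $\gtrsim$ hide negligible terms. We assume $\Lambda\ge1000|\mathcal S|+H$. At the end, we choose a polynomial $\Lambda$ that makes all the stated errors smaller than $\delta$.

**Values.** Let $c_k(s)=-\Lambda^{-1}\log p_k(s)$. Since $p_k(s)\ge\nu(s)/H$, we have $0\le c_k(s)\lesssim\mathrm{lev}(s)$. The policy entropy contributes at most $\Lambda^{-1}\log|\mathcal A|$ to the Bellman equation, so

$$V_k(s)\approx c_k(s)+\sum_a\pi_k(a|s)\,(r+\gamma PV_k)(s,a).\tag{8}$$

At absorbing states, $V_k=Hc_k$. In particular, $V_k(\bot)\approx V_k(\top)\approx0$.

**Initialization.** The distribution $p_{-1}$ does not depend on the rewards. Under the uniform policy, the penalty at $o_{s,a}$ lowers $\gamma PV_{-1}(s,a)$ by exactly $h(s,a)$. Apart from this effect, the inputs $I_{-1}$ of timers and traps do not depend on $h$, and that of $x_i$ depends on $h$ only through $h(y_i,\cdot)$. We can therefore choose bounded numbers $h\ge0$, first at timers and traps and then at bits, so that $\theta_0=\alpha I_{-1}$ takes exactly the values in (7).

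Consider a starter with penalty $\varrho=2h/(\gamma\epsilon)$. The input of its penalized action is always $-\varrho$, so its logit is at most $-\alpha\varrho$ for $k\ge0$. The expected penalty is then at most $\varrho e^{-\Lambda\alpha\varrho}\le\beta/\Lambda$. Thus $V_k\approx0$ at starters for $k\ge0$.

**Copies.** From any other state, a starter is reached with probability at most $2\epsilon$, and its penalty is a bounded multiple of $1/\epsilon$. Hence, outside the starters, $V_k$ and $PV_k$ are bounded for all $k\ge-1$. So are the inputs and, by (6), the logits.

A copy and its gate have the same rewards, and their transitions differ with probability at most $\epsilon$. Their inputs therefore differ negligibly. Since (6) is a running average, their logits also differ negligibly, uniformly in $k$.

**Cheapest paths.** Apart from the loops at absorbing states, the MDP is acyclic. Thus $p_k(s)$ is a sum over at most $(|\mathcal S||\mathcal A|+1)^{|\mathcal S|}$ state-action paths that end on first reaching $s$. Define the *cost* of a path as the level of its first state plus the gaps of its actions.

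Every nonzero transition probability is at least $\epsilon^2$, and $\gamma,1-\gamma\ge\epsilon$. An action with gap $g$ has probability between $e^{-\Lambda g}/|\mathcal A|$ and $e^{-\Lambda g}$. Each path therefore contributes $e^{-\Lambda\cdot\mathrm{cost}}$ up to a factor $\Lambda^{O(|\mathcal S|)}$, and

$$c_k(s)\approx\text{the minimum cost of a path to }s.\tag{9}$$

**Reading does not disturb.** A path to a copy starts inside the same program, so its cost is at least the on-level of that program's wire. This on-level is at least $\lambda_j$ if the program tests $x_j$, and at least $\lambda_j+tw$ if it tests $e_{j,t}$. We check the three kinds of programs.

- For $u_{i,t}$, this is immediate from the definition.
- For $z_{i,m}$ with $m<M$, only indices $j>i$ are tested, and $\ell(z_{i,m})\ge\lambda_i-A_0\ge\lambda_j+\tau w$.
- For $z_{i,M}$, we have $\ell(z_{i,M})\ge(2n-1)A_0\ge\lambda_1+\tau w$.

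Consequently, a path that enters $u_{j,t}$ by the ordinary transition of $e_{j,t}$ or one of its copies costs at least $\mathrm{lev}(u_{j,t})$. Similarly, no copy of $x_i$ offers a path to $y_i$ that is more than negligibly cheaper than the one from $x_i$. By (9),

$$c_k(y_i)\approx\min\{L,\ \lambda_i+g_{i,k}\}.\tag{10}$$

**Wires.** Consider the paths that enter a wire $z$ as the leaf of its program. Each costs at least $\ell(z)$. If $z$ is on, the path that follows the computation from the root costs $\approx\ell(z)$.

If $z$ is off, each such path either starts at level $L$ or starts at the root and leaves the computation at some node. In the second case it pays a gap $\gtrsim1$ at each of $L$ copies. In both cases its cost is $\gtrsim L\ge\mathrm{lev}(z)$.

The remaining paths to $z$ are the trivial path, the ordinary transitions of timers and their copies, and, for $z=z_{i,m}$, the paths through $y_i$. We conclude the following.

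- Always $0\le c_k(z)\lesssim\mathrm{lev}(z)$, and $c_k(z)\lesssim\ell(z)$ if $z$ is on.
- Suppose that $z=u_{i,t}$, or that $z=z_{i,m}$ and $c_k(y_i)\gtrsim\mathrm{lev}(z)$. Then $c_k(z)\gtrsim\ell(z)$, and $c_k(z)\approx\mathrm{lev}(z)$ if $z$ is off.

By (10), the condition on $y_i$ holds when $g_{i,k}\ge2A_m-2A_0$.

**Parts (a) and (b).** Since $\gamma V_k(z)=\kappa c_k(z)$, we have for $k\ge0$

$$I_k(e_{i,t})\approx5\beta-\kappa\big(c_k(u_{i,t})-\ell(u_{i,t})\big),$$

$$I_k(y_i,m)\approx-B_m+\kappa\big(c_k(z_{i,m})-\ell(z_{i,m})\big).$$

Both parts now follow from $\kappa w=5\beta+2$, $\kappa A_m=2B_m$ and $\kappa\ell(z_{i,m})\le2\kappa A_M=4B_M$.

**Part (c).** The actions at $y_i$ with gap at least one have total probability at most $|\mathcal A|e^{-\Lambda}$. Let $v_{i,k}$ be the mean input under $\pi_k(\cdot|y_i)$ conditioned on the other actions. Since $(r+\gamma PV_k)(y_i,\text{safe})\approx0$, (8) gives $V_k(y_i)\approx c_k(y_i)+v_{i,k}$. Hence

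$$I_k(x_i)\approx(1+\gamma)R+\gamma\big(c_k(y_i)-\lambda_i\big)+\gamma v_{i,k}.$$

By (b) and (10), this input is at least $-5B_M$, and by (6) and (7) so is $\theta_k(x_i)$. Thus $\lambda_i+g_{i,k}\le6B_M\le L$, and (10) gives the stated formula. The formula implies $I_k(x_i)\le7B_M$, and hence $\theta_k(x_i)\le7B_M$.

**Part (d).** At the expert policy, the reward $\log(q/p^{\pi^E})$ vanishes. Thus all advantages are zero, and the expert's logits equal its inputs. At a starter, the logit is $-\varrho$, so the value bounds above also apply to $\pi^E$. All its logits are therefore at most a bounded multiple of $\Lambda$ in absolute value. Together with the definitions of $\nu$ and $P$, this gives property 2.

Let $V^E$ be the expert's value function for the reward $r-\Lambda^{-1}\log q$. The safe action has zero advantage and $-\log q\ge0$, so $V^E(y_n)\ge\gamma PV^E(y_n,\text{safe})\approx0$. As $\lambda_n=0$, the expert's logit at $x_n$ is $\gtrsim(1+\gamma)R$, which exceeds one.

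Let $E$ consist of the pair $(x_n,\text{close})$ and the single pair at $\bot$. With probability at least $\nu(x_n)(1-e^{-\Lambda})(1-\epsilon)^2\ge0.995$, the expert starts at $x_n$, moves to $y_n$, and is absorbed in $\top$ or $z_{n,M}$. Such a trajectory never meets $E$. If $x_n$ is closed, then with at least the same probability the trajectory of $\pi_k$ lies entirely in $E$. ∎

## C Proof for Lemma 2

Write $\xi_k=\theta_k(x_i)$, $\theta^m_k=\theta_k(y_i,m)$, $g_k=g_{i,k}$ and $v_k=v_{i,k}$.

**The trap.** The sequence $\bar\theta^m_k$ solves (6) with input $(-1)^kB_m$. The wires are on at odd times, so Lemma 1(b) gives $I_k(y_i,m)\le(-1)^kB_m+\delta$. Together with (7), this implies $\theta^m_k\le\bar\theta^m_k+\delta$ at all times. We draw three conclusions.

(i) At even times, every action other than safe has gap at least $b_0-\delta>1$. Hence $v_k=0$.

(ii) If all wires $z_{i,m}$ are on at an even time $k$, then $\theta^m_{k+1}\le-1$ for every $m$. Hence $v_{k+1}=0$.

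(iii) If $|\theta^m_k-\bar\theta^m_k|\le\tau/5$, then $v_k\lesssim\bar v^m_k$. If also $m=M$ and $g_k\ge2A_M-2A_0$, then $v_k\approx\bar v^M_k$.

For even $k$, (iii) follows from (i). For odd $k$, the safe action and the actions $m'<m$ have logits at most $b_m/2+\delta$. Their gaps are at least $b_m/2-\tau/5-\delta>1$, by (4). The other actions have inputs at most $-B_m+\delta$. If $m=M$, only action $M$ remains, and Lemma 1(b) gives its input.

**The bit.** Define

$$T(\xi)=(1-\alpha)\xi+\alpha(1+\gamma)R+\alpha\gamma\max\{-\xi,0\}.$$

This map is increasing with slopes at most $1-\alpha$, and $T(\xi)=R+\rho(\xi-R)$ for $\xi\le0$. Lemma 1(c) gives $|\xi_{k+1}-T(\xi_k)-\alpha\gamma v_k|\le\alpha\delta$.

Suppose that $\bar\xi_{k+1}=T(\bar\xi_k)+\alpha\gamma\bar v_k$ and $v_k\lesssim\bar v_k$. Then

$$(\xi_{k+1}-\bar\xi_{k+1}-2\delta)_+\le(1-\alpha)(\xi_k-\bar\xi_k-2\delta)_+.\tag{11}$$

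If $v_k\approx\bar v_k$, the same holds with $|\xi-\bar\xi|$ in place of $\xi-\bar\xi$. The pair $(\bar\xi^m,\bar v^m)$ satisfies the required recursion, because $(1-\rho^2)G_m=\alpha\gamma B_m$.

**Hold.** A held bit has $g_k\ge10A_M-\tau/5\ge2A_M$. Hence $I_k(y_i,M)\approx(-1)^kB_M$, and $v_k\approx\bar v^M_k$ by (iii). Equations (6) and (11) preserve both tolerances $\tau/5$.

**Reset.** We show by induction on $m$ that $g_k\ge2A_m-2A_0$ from time $k_0+2mt_0$ on. This is trivial for $m=0$.

Assume it for $m$. From that time on, $I_k(y_i,m)\approx(-1)^kB_m$. The distances $|\theta^m_k-\bar\theta^m_k|$ and $|\xi_k-\bar\xi^m_k|$ never exceed $8B_M$, by Lemma 1. By (4) and (6), we therefore have $|\theta^m_k-\bar\theta^m_k|\le\tau/10+\delta\le\tau/5$ from time $k_0+(2m+1)t_0$ on.

Now (iii) and (11) apply. From time $k_0+(2m+2)t_0$ on, they give

$$\xi_k\le\bar\xi^m_k+\tau/5\le-10A_m+\tau/5\le-4A_m,$$

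which completes the induction. For $m=M$, the two-sided versions of (iii) and (11) apply, so the bit is held from time $k_0+(2M+2)t_0$ on.

**Release.** By (i) and (ii), $v_k=0$ from $k_0$ on. By (11), $\xi_{k_0+t}$ is within $\tau/5$ of $T^t(R-G_M)$. This iterate equals $R-\rho^tG_M$ for $t\le t_1$. By (5), it is at most $-\tau/2$ for $t<t_1$ and at least $\tau/2$ for $t=t_1$. The map $T$ preserves $[\tau/2,\infty)$, and $\tau/2-\tau/5>1$, which proves the claim.

**Rest.** Again $v_k=0$. If $\xi_k\ge1$, then $\xi_{k+1}\ge1-\alpha+\alpha(R-\delta)\ge1$. ∎

## D Proof for Lemma 3

By (7) and Lemma 1(a), timer logits always lie in $[-2-\delta,5\beta+\delta]$. Equation (6) then gives three facts.

- A timer whose wire is on is open at the next time, since its logit is at least $(1-\alpha)(-2-\delta)+5-\alpha\delta>1$.
- A closed timer whose wire is off stays closed.
- A timer whose wire has been off for $t_0$ consecutive times is closed, since $(5\beta+3)(1-\alpha)^{t_0}\le1/2$.

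We prove that the following invariant holds at the beginning of each phase $N<2^{n-1}$, where $j=j(N)$.

1. Bit $j$ is open, and all its timers are closed.
2. If $i>j$ and digit $i$ of $N$ is one, then bit $i$ and all its timers are open.
3. If $i>j$ and digit $i$ of $N$ is zero, then bit $i$ is held and all its timers are closed.

Nothing is assumed about the bits below $j$. For $N=1$, the invariant follows from (7).

**During a phase.** Suppose that the invariant holds at the start of phase $N$, and that the schedule has been followed at all times before $k=(N-1)\tau+t$. By (S1), Lemma 2 is applicable.

A bit $i\ge j$ with digit one has had all its wires $z_{i,m}$ on during this phase, so it is open by Rest. If $i>j$, its wires $u_{i,t'}$ have been on, and its timers are still open. For $i=j$, the first two timer facts show that exactly $e_{j,1},\dots,e_{j,t}$ are open and the other timers are closed.

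A bit $i>j$ with digit zero is held, by Hold, unless $i=j(N+1)$ and $t>\tau-t_1$. In that case its release began at the even offset $\tau-t_1$, and it is still closed by Release. In both cases its wires $u_{i,t'}$ have been off, so its timers are closed.

Thus every gate with index at least $j$ is open or closed at time $k$. A program whose scan includes $j$ stops at $j$, finds $t$, and reads the correct digits of $N$. It tests no gate with index below $j$, and it outputs the scheduled value.

A program whose scan does not include $j$ has $m<M$ and $i\ge j$. It tests only gates with index above $j$ and outputs on, as (S3) requires. So the schedule is followed at time $k$, and by induction throughout the phase.

**At the end of a phase.** All timers of bit $j$ are now open.

If $j=1$, then $j(N+1)$ is the position of the lowest zero digit of $N$. This bit opens exactly at the start of the next phase, by Release, and its timers are still closed. The bits above it keep both their condition and their digit.

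If $j>1$, all wires $z_{i,m}$ with $i<j$ alternate at least until offset $\tau-t_1\ge\tau-t_0$. By Reset, these bits are held at offset $\tau-2t_0$. Bits $2,\dots,j-1$ stay held. Bit $1=j(N+1)$ is released and opens exactly at the start of the next phase. All these bits were closed at the last $2t_0$ times of the phase, so their timers are closed. The bits from $j$ upward keep their condition and their digit.

In both cases the invariant holds for $N+1$. Digit $n$ is zero for all $N<2^{n-1}$, so $x_n$ is closed for $0\le k<(2^{n-1}-1)\tau$. This range includes $k=2^n$, because $\tau\ge100$. ∎

## E Proof for Corollaries 1 and 2

**Corollary 1.** Run the instance built for $\beta$ with a weight $\beta'$ such that $|\beta'-\beta|\le1/\Lambda$. The logits $\theta_0$ are multiplied by $\beta/\beta'$, which changes (7) negligibly. The rest of Appendix B uses the update only as a running average, so it still applies.

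The recursion can be written as (6) with the inputs $I_k+(\beta/\beta'-1)(I_k-\theta_k)$. At bits, timers and traps, the added term is negligible. After enlarging the polynomial $\Lambda$, Lemma 1 holds for these inputs, and hence Lemmas 2 and 3 hold as well.

Polynomially many such instances cover all weights in $[50,\bar\beta]$, and the instance of Proposition 1 covers $(0,50]$. Take their disjoint union with equal initial weights. This leaves the density ratios, and hence the iterates, unchanged on each component. The total variation distance is the average over the components, and at least one component contributes $0.15$. ∎

**Corollary 2.** Let $\Psi(o_{s,a})=\Lambda\phi(s,a)/(\gamma\epsilon)$ at starters and $\Psi=0$ elsewhere, and define

$$q'(s,a)\propto\exp\big(\Lambda r(s,a)+\gamma P\Psi(s,a)-\Psi(s)\big).$$

Then $\log q'-\log q$ is a reward shaping plus a constant. So both targets give the same update, and $\mathrm{KL}(p^\pi\|q')-\mathrm{KL}(p^\pi\|q)$ does not depend on $\pi$.

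At bits, timers and traps, the policy $q'(a|s)$ has logits $(r+\phi)(s,a)-(r+\phi)(s,a_0)$. We choose bounded $\phi$ so that these equal the values in (7). At copies, $\phi$ is multiplied by $1-\epsilon$, which is a negligible change. At starters, the logit of the penalized action is $-\varrho$. These are the only properties of $\pi_0$ used in Appendix B, so Lemmas 1–3 hold with $\pi_0(a|s)=q'(a|s)$. ∎
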